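# Tight Complexity of Restarted PDHG for Linear Programs with Multiscale Optimal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restarted primal-dual hybrid gradient method (rPDHG) can be slow when the components of the optimal solution of a linear program (LP) differ greatly in size. Xiong's high-probability iteration bound for random LPs is linear in the disparity ratio $\phi$ of these components. We show that the governing quantity is instead a ratio between primal and dual components of matched ranks. For every LP with a unique optimum and every restart rule, this ratio determines the iteration count from the worst starting point, up to logarithms and factors depending only on the matrix. For a Gaussian $m\times n$ matrix, matched ranks differ by $O(\sqrt n)$. We deduce that on log-uniform planted solutions with superpolynomial $\phi$ and proportional dimensions, rPDHG started at the origin takes $\phi^{\gamma+o(1)}$ iterations, where $\gamma=|n-2m|/\max\{m,n-m\}$. At $n=2m$ it takes $\phi^{\Theta(1/\sqrt n)}$ iterations up to polynomial factors, so a disparity of $e^{\sqrt n}$ is compatible with polynomial time. In contrast, we prove that Xiong's two-level instances do require a number of iterations linear in $\phi$.

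**MSC2020 subject classification:** Primary: 90C05; Secondary: 90C60, 60D05.

## 1. Introduction

The restarted primal-dual hybrid gradient method (rPDHG) of Applegate et al. [2] solves linear programs (LPs) using only matrix-vector products. Its iteration count can vary widely among instances that share a constraint matrix. Xiong [17] studies this effect in a version of Todd's model [14], where the matrix is random and an optimal primal solution $\hat x$ and dual slack $\hat s$ are planted. For $u=\hat x+\hat s$, that paper introduces the disparity ratio

$$\phi:=\frac{\frac1n\sum_i u_i}{\min_i u_i}.$$

For proportional dimensions, it proves that rPDHG identifies the optimal basis within $\widetilde O(n^2\phi/\delta)$ iterations with probability about $1-\delta$. It also proposes raising $\phi$ to generate hard instances, and observes linear growth in $\phi$ on a family in which $u$ takes two values.

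Two distant levels are only one way to have a large disparity. The components could also fill all the intermediate scales, and $\phi$ barely distinguishes the two situations. This suggests three questions.

- **Q1.** Which function of the optimal solution determines the iteration count?
- **Q2.** When the components are spread at random over many scales, which power of $\phi$ does rPDHG pay?
- **Q3.** Are the two-level instances provably hard?

The answers come from the following picture. At a given error level, the much smaller components of $\hat x$ act as sign constraints, and the much smaller components of $\hat s$ mark variables that can enter almost for free. There is a slow primal direction when the cheap variables can satisfy the sign constraints. For a Gaussian matrix this happens roughly when the variables outnumber the constraints. The $k$-th smallest primal component should therefore be compared with the $k$-th smallest dual component.

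### 1.1. Outline and contributions

We consider the standard-form problem

$$\min\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $d:=n-m\ge1$.

Section 2 describes the instances and the method. Section 3 defines the *matched ratio* $\Psi$ and its explicit counterpart $\psi_h$, and answers Q1 and Q2. Sections 4, 5 and 6 contain the proofs. Section 7 answers Q3. Table 1 summarizes the results.

**Table 1.** Iteration bounds, valid for every restart rule.

| Theorem | Instances | Start | Lower bound | Upper bound |
|---|---|---|---|---|
| 3.1 | any LP with a unique optimum | worst | $\Psi$ | $\Psi$ |
| 3.2 | Gaussian $A$, any $u$ | worst | $\psi_{-h}$ | $\psi_h$ |
| 3.3 | Gaussian $A$, log-uniform $u$ | origin | $\phi^{\gamma-o(1)}$ | $\phi^{\gamma+o(1)}$ |
| 3.3 | the same with $n=2m$ | origin | $\phi^{\Omega(1/\sqrt n)}$ | $\phi^{O(1/\sqrt n)}$ |
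| 7.1 | two-level instances of [17] | origin | $\phi$ | $\phi$ |

*Note.* Here $h=O(\sqrt n)$. Logarithms and polynomial factors in $n$ are omitted. The first and last rows also omit factors that depend on $A$.

### 1.2. Related work

The bounds of [17] rest on the condition measure $\Phi$ of Xiong [16]. For a unique optimum, $\Phi$ is equivalent to the level-set measure in the linear convergence bound of Xiong and Freund [18]. It always satisfies $\Phi\ge n\phi$. The identification bound of Lu and Yang [12] also grows polynomially with the inverse of the smallest component. We know of no earlier bound for this model that is sublinear in $\phi$. Cole et al. [4] obtain logarithmic dependence on $b$ and $c$ with a different first-order algorithm, at a cost polynomial in the circuit imbalance of the matrix.

We use several known ideas.

- The proximal point view of PDHG [3] is due to He and Yuan [9].
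- Fercoq [7] shows that quadratic growth of a gap function gives linear convergence of PDHG. Lemma 4.1 is a version of this principle, and our task is to determine the growth constant.
- Lower bounds from slow drift appear in Koubaa and Mareček [11]. See also the slow regions of Kang and Yang [10].
- The sign of the value of a random game was studied by Cover [6], with the same count that underlies Wendel's theorem [15]. Gordon's inequality [8] is a standard tool for such thresholds; see [1, 5].

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $a_+$, $a_-$ for positive and negative parts. The extreme components of $u$ are $u_{\min}$ and $u_{\max}$. The singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_m$. We put $\kappa:=\sigma_1/\sigma_m$ and $V:=\ker A$. A Gaussian matrix has i.i.d. standard normal entries. The letter $C$ denotes constants that may change from line to line and are absolute unless stated otherwise.

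## 2. Restarted PDHG on LPs with a Unique Optimum

Let $A=(B,N)$ with $B$ invertible. Let $u=(p,q)$, where $p\in\mathbb R^m$ and $q\in\mathbb R^d$ are positive. Set

$$\hat x=(p,0),\quad \hat s=(0,q),\quad \hat y=-(AA^\top)^{-1}A\hat s,\quad b=A\hat x,\quad c=\hat s+A^\top\hat y.\tag{2.1}$$

Then $\hat z=(\hat x,\hat y)$ is the unique primal-dual optimum, and $c$ is the projection of $\hat s$ onto $V$. Every LP with unique primal and dual solutions takes this form after its columns are permuted and its cost is projected, as in [16, 17].

We order the columns so that $p_1\le\dots\le p_m$ and $q_1\le\dots\le q_d$. If $A$ is Gaussian and independent of $u$, this does not change its law.

We use the step sizes of [17], namely $1/(2\kappa)$ and $1/(2\sigma_1\sigma_m)$. Rescaling $(A,b)$ leaves the iterates $x$ and $s:=c-A^\top y$ unchanged. Whenever we discuss iterates we therefore assume $\sigma_m=1$. Both step sizes then equal $\tau:=1/(2\kappa)$, and one step maps $z=(x,y)$ to

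$$x^+=(x-\tau s)_+,\qquad y^+=y+\tau\big(b-A(2x^+-x)\big).\tag{2.2}$$

A run is divided into *epochs*. Within an epoch each step starts from the previous output. The next epoch starts from the average of the outputs of the current one. **Our results hold simultaneously for all choices of epoch lengths.** They cover the normalized duality gap rule of [2, 17], and also PDHG without restarts.

Let $z^t$ be the output of step $t\ge1$. As in [17], it is *$\varepsilon$-optimal* if $\|(x^t,s^t)-(\hat x,\hat s)\|\le\varepsilon$. Let $T_\varepsilon(z^0)$ be the first such $t$ in the run from $z^0$. Throughout,

$$0<\varepsilon\le u_{\min}/2,\qquad L_\varepsilon:=\ln(2\kappa\|u\|/\varepsilon)\ge1.$$

An $\varepsilon$-optimal output reveals the optimal basis as $\{i:x^t_i>s^t_i\}$.

A start is *admissible* if $x^0\ge0$ and $\|(x^0,s^0)-(\hat x,\hat s)\|\le\|u\|$. The origin is admissible. We write $T^{\max}_\varepsilon$ for the supremum of $T_\varepsilon$ over admissible starts, and we drop the subscript when $\varepsilon=u_{\min}/2$.

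Define

$$M:=\begin{pmatrix}I&\tau A^\top\\ \tau A&I\end{pmatrix},\qquad \|z\|_M^2:=z^\top Mz.$$

We have $\frac12I\preceq M\preceq\frac32I$ and $\|z-z'\|\le\|(x,s)-(x',s')\|\le\kappa\|z-z'\|$. The *multiplier* of a step is $\nu:=(s-x/\tau)_+$. It satisfies $x^+=x-\tau s+\tau\nu$ and $\nu^\top x^+=0$.

**Lemma 2.1.** *For any data $(b,c)$ and any points $z,z'$,*

$$M(z-z^+)=\tau\,(s^+-\nu,\ Ax^+-b),\tag{2.3}$$

$$\|z-z'\|_M^2=\|z^+-z'^+\|_M^2+\|(z-z^+)-(z'-z'^+)\|_M^2+2\tau(\nu^\top x'^++\nu'^\top x^+).\tag{2.4}$$

*If $f$ is convex, $a\ge0$, and $f(z^+)\le f(z)+a$ for all $z$, then every run satisfies*

$$f(z^t)\le f(z^1)+(t-1)a.\tag{2.5}$$

*Proof.* Substituting (2.2) gives (2.3). By (2.3), the $M$-inner product of $(z-z^+)-(z'-z'^+)$ with $z^+-z'^+$ is $-\tau(\nu-\nu')^\top(x^+-x'^+)$, because the terms containing $A$ cancel. Complementarity gives (2.4). Inequality (2.5) follows by induction, since step $t+1$ starts from a convex combination of $z^1,\dots,z^t$. ∎

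Thus a step is nonexpansive in $\|\cdot\|_M$. If an $M$-ball centered at an optimum contains the initial point of an epoch, it contains the rest of the run.

## 3. Two-Sided Computational Guarantees of rPDHG

We extend the sorted sequences by $p_k=u_{\max}$ for $k>m$, $q_k=u_{\max}$ for $k>d$, and $p_k=q_k=0$ for $k\le0$.

### 3.1. Guarantees for an arbitrary constraint matrix

Let $H:=-B^{-1}N$, so that

$$V=\{(H\xi,\xi):\xi\in\mathbb R^d\},\qquad V^\perp=\{(\zeta,-H^\top\zeta):\zeta\in\mathbb R^m\}.$$

Let $\operatorname{val}(i,j):=\max_\xi\min_\zeta\zeta^\top H\xi$, where $\zeta$ and $\xi$ are probability vectors supported on the first $i$ rows and the first $j$ columns. Put $\operatorname{val}(0,j)=+\infty$ and $\operatorname{val}(i,0)=-\infty$.

**Definition 3.1 (Matched ratio).** Let $\Psi$ be the larger of

$$\max_{\substack{0\le i\le m,\ 1\le j\le d\\ \operatorname{val}(i,j)\ge0}}\frac{p_{i+1}}{q_j}\qquad\text{and}\qquad\max_{\substack{1\le i\le m,\ 0\le j\le d\\ \operatorname{val}(i,j)\le0}}\frac{q_{j+1}}{p_i}.$$

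The value is nonincreasing in $i$ and nondecreasing in $j$. Its sign therefore changes along a staircase, which matches primal ranks with dual ranks. We always have $1\le\Psi\le u_{\max}/u_{\min}\le n\phi$.

Let $\mu$ be the minimum of $1$ and the nonzero numbers $|\operatorname{val}(i,j)|$, and put $\chi:=(1+\|H\|)/\mu$. This quantity depends only on $A$ and the order of its columns.

**Theorem 3.1.** *For every instance (2.1) and every restart rule,*

$$\frac{\Psi}{3\kappa\sqrt n}\ \le\ T^{\max}_\varepsilon\ \le\ C\kappa^3\sqrt n\,\chi^4\,\Psi\,L_\varepsilon^2.$$

For a fixed matrix, this determines the dependence of $T_\varepsilon^{\max}$ on $b$ and $c$ up to the factor $L_\varepsilon^2$.

### 3.2. High-probability guarantees for a Gaussian constraint matrix

For a Gaussian matrix we can replace the staircase by a shifted diagonal and remove $\chi$. For an integer $h$, define

$$\psi_h:=\max\Big\{\max_{1\le j\le d}\frac{p_{j+h}}{q_j},\ \max_{1\le i\le m}\frac{q_{i+h}}{p_i}\Big\}.$$

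**Theorem 3.2.** *Let $A$ be Gaussian, let $u>0$ be fixed, and let $\delta\in(0,\frac12]$. Put $h=\lceil C_0\sqrt{n\ln(1/\delta)}\rceil$, where $C_0$ is a sufficiently large absolute constant. With probability at least $1-\delta$, every restart rule satisfies*

$$\frac{\psi_{-h}}{3\kappa\sqrt n}\ \le\ T^{\max}_\varepsilon\ \le\ C\kappa^3\ln\Big(\frac n\delta\Big)\Big(\frac{n^2}{\delta^2}+\frac{n\,\psi_h}{\delta}\Big)L_\varepsilon^2.$$

If $m/n$ stays away from $1$, then $\kappa=O(1)$ except with exponentially small probability. Since $\psi_h\le n\phi$, for proportional dimensions and fixed $\delta$ the upper bound is never worse than $n^2\phi$, up to logarithms.

It can be far better. Take $n=2m$ and the geometric sequence $p_i=q_i=\eta^{(m-i)/(m-1)}$ with $\eta<1$. Then $\phi\ge1/(n\eta)$, whereas $\psi_h\le\eta^{-h/(m-1)}=\eta^{-O(1/\sqrt n)}$.

### 3.3. The exact exponent for random multiscale solutions

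Let $u_l=R^{U_l}$ before sorting, where $R=R_n>1$. The exponents $U_l$ are i.i.d. and independent of the Gaussian matrix $A$. Their distribution function $F$ is a fixed increasing homeomorphism of $[0,1]$, with inverse $Q$. The *log-uniform* case is $F(t)=t$. For $R\ge e$ it belongs to the model of [17].

Let $n\to\infty$ with $m/n\to\alpha\in(0,1)$, and define

$$\rho:=\frac{\min\{\alpha,1-\alpha\}}{\max\{\alpha,1-\alpha\}},\qquad\gamma:=\max_{0\le t\le1}\big[Q(t)-Q(\rho t)\big].$$

Below, $o(1)$ denotes a term that tends to zero in probability.

**Theorem 3.3.** *The following hold for every restart rule.*

1. *(Worst start.) If $\ln R/\ln n\to\infty$, then $T^{\max}=\phi^{\gamma+o(1)}$.*
2. *(Start at the origin.) If in addition $\ln F$ is concave, then $\gamma=1-Q(\rho)$ and $T(0)=\phi^{\gamma+o(1)}$. In the log-uniform case,*
$$T(0)=\phi^{\frac{|n-2m|}{\max\{m,\,n-m\}}+o(1)}.$$
3. *(Balanced dimensions.) Consider the log-uniform case with $n=2m$ and any $R>1$. For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that, for large $n$, with probability at least $1-\delta$,*
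$$n^{-5}\phi^{c_\delta/\sqrt n}\le T(0)\le T^{\max}\le n^4\phi^{C_\delta/\sqrt n}.$$

For example, take log-uniform components with $R=e^{\sqrt n}$. If $n=2m$, rPDHG needs $O(n^4)$ iterations with probability $0.99$. If $n=3m$, it needs $e^{(1/2+o(1))\sqrt n}$ iterations. For $n=2m$, part 3 places the limit of polynomial time at $\ln\phi=\Theta(\sqrt n\ln n)$.

Two limitations should be noted. First, for a general $u$ our lower bounds use a chosen admissible start. From the origin we prove them only in Theorem 3.3(2)–(3) and Theorem 7.1. Second, our upper bounds concern the first $\varepsilon$-optimal output of a PDHG step. We do not bound the time of the last change of support, called $T_{basis}$ in [17].

## 4. Proof of Theorem 3.1

### 4.1. A growth condition that works for every restart rule

**Condition $G(\Gamma)$.** For all $x,\nu\ge0$ with $\|x-\hat x\|,\|\nu-\hat s\|\le5\kappa\|u\|$,

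$$\|x-\hat x\|^2\le\Gamma\big(\operatorname{dist}(x-\hat x,V)^2+\hat s^\top x\big),$$

$$\|\nu-\hat s\|^2\le\Gamma\big(\operatorname{dist}(\nu-\hat s,V^\perp)^2+\hat x^\top\nu\big).$$

**Lemma 4.1.** *If $G(\Gamma)$ holds with $\Gamma\ge1$, then $T_\varepsilon^{\max}\le370\,\kappa^2\Gamma L_\varepsilon^2$.*

*Proof.* Every point $z$ of a run from an admissible start has $\|z-\hat z\|_M^2\le\frac32\|u\|^2$. For the step from $z$, put

$$E^2:=\|s^+-\nu\|^2+\|Ax^+-b\|^2,\qquad g:=\hat s^\top x^++\hat x^\top\nu.$$

By (2.3), $E^2\le6\kappa^2\|z-z^+\|_M^2$. The multiplier at $\hat z$ is $\hat s$, so (2.4) gives

$$E^2+g\le6\kappa^2\big(\|z-\hat z\|_M^2-\|z^+-\hat z\|_M^2\big).\tag{4.1}$$

In particular $E\le3\kappa\|u\|$ and $\|z^+-\hat z\|\le\sqrt3\|u\|$. Hence $\|\nu-\hat s\|\le E+\|s^+-\hat s\|\le5\kappa\|u\|$, and $G(\Gamma)$ applies to $(x^+,\nu)$. Moreover,

$$\operatorname{dist}(x^+-\hat x,V)\le\|Ax^+-b\|,\qquad\operatorname{dist}(\nu-\hat s,V^\perp)\le\|s^+-\nu\|,$$

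and $\|y^+-\hat y\|\le\|s^+-\nu\|+\|\nu-\hat s\|$. It follows that $\|z^+-\hat z\|^2\le4\Gamma(E^2+g)$. Combining this with (4.1),

$$\|z^+-\hat z\|_M\le\Big(1+\frac1{36\kappa^2\Gamma}\Big)^{-1/2}\|z-\hat z\|_M\le e^{-1/\Lambda}\|z-\hat z\|_M,\qquad\Lambda:=74\kappa^2\Gamma.$$

Suppose none of the first $t$ outputs is $\varepsilon$-optimal. These outputs, and the initial points of their epochs, are then at $M$-distance more than $\varepsilon/(\sqrt2\kappa)$ from $\hat z$. This is at least $e^{-L_\varepsilon}$ times the initial distance. So each epoch contains at most $\Lambda L_\varepsilon$ of these steps.

A completed epoch of length $k\le\Lambda L_\varepsilon$ multiplies the distance by at most

$$\frac1k\sum_{i=1}^ke^{-i/\Lambda}\le\frac{1-e^{-k/\Lambda}}{k/\Lambda}\le\frac1{1+k/(2\Lambda)}\le\exp\Big(-\frac k{3\Lambda L_\varepsilon}\Big).$$

The epochs before the one containing step $t$ therefore have total length at most $3\Lambda L_\varepsilon^2$. Thus $t\le4\Lambda L_\varepsilon^2$ and $T_\varepsilon\le5\Lambda L_\varepsilon^2$. ∎

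### 4.2. Proof of Theorem 3.1

**Roadmap.** Step 1 verifies the growth condition by choosing a game adapted to the size of the error. Step 2 turns an optimal strategy into a slow start.

**Step 1. The upper bound.** We prove $G(\Gamma)$ with $\Gamma=25\kappa\sqrt n\chi^4\Psi$. Exchanging $(p,H,V)$ with $(q,-H^\top,V^\perp)$ preserves $\Psi$ and $\chi$, so it suffices to prove the first inequality.

Write $x=(x_B,x_N)\ge0$ and put

$$r:=\|x-\hat x\|\in(0,5\kappa\|u\|],\quad D:=\operatorname{dist}(x-\hat x,V),\quad a:=\|x_N\|_1,\quad K:=1+\|H\|.$$

The matrix $(I,-H)$ vanishes on $V$. Hence $e:=x_B-p-Hx_N$ satisfies $\|e\|\le KD$, and

$$r\le KD+Ka.\tag{4.2}$$

Let $\theta:=1/(5\kappa\sqrt n\chi)$, so that $\theta r\le u_{\max}$. Let $j$ be the number of indices $1\le l\le d$ with $\Psi q_l<\theta r$. The remaining nonbasic variables satisfy

$$a':=\sum_{l>j}x_{m+l}\le\frac{\Psi\,\hat s^\top x}{\theta r}.$$

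We claim that

$$\mu a\le\theta r+KD+2Ka'.\tag{4.3}$$

This is clear for $j=0$. For $j\ge1$, let $i\le m$ be the largest index with $\operatorname{val}(i,j)\ge0$. Then $p_{i+1}\le\Psi q_j<\theta r\le u_{\max}$. Hence $i<m$ and $\operatorname{val}(i+1,j)\le-\mu$. By the minimax theorem, some probability vector $\zeta$ on the first $i+1$ rows has $(H^\top\zeta)_l\le-\mu$ for all $l\le j$. Therefore

$$0\le\zeta^\top x_B=\zeta^\top(p+e+Hx_N)\le\theta r+KD-\mu(a-a')+Ka',$$

which proves (4.3).

Insert (4.3) into (4.2), and use $K\le\chi$ and $\chi\theta\le1/5$. This gives

$$r^2\le\tfrac52\chi^2Dr+\tfrac{25}2\kappa\sqrt n\chi^3\Psi\,\hat s^\top x.$$

Hence $r^2\le\frac{25}4\chi^4D^2+25\kappa\sqrt n\chi^3\Psi\,\hat s^\top x$. Lemma 4.1 now gives the upper bound.

**Step 2. The lower bound.** Suppose first that $\Psi=p_{i+1}/q_j$ with $\operatorname{val}(i,j)\ge0$. Take a probability vector $\xi$ on the first $j$ columns with $(H\xi)_l\ge0$ for $l\le i$. Let $w$ be the unit vector in the direction $(H\xi,\xi)$, and set

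$$x^0=\hat x+p_{i+1}w,\qquad s^0=\hat s.$$

Then $x^0\ge0$. The first step changes only the first $j$ nonbasic coordinates of $x$, each by at most $q_j$.

Suppose instead that $\Psi=q_{j+1}/p_i$ with $\operatorname{val}(i,j)\le0$. Take a probability vector $\zeta$ on the first $i$ rows with $(H^\top\zeta)_l\le0$ for $l\le j$. Let $w$ be the unit vector in the direction $(\zeta,-H^\top\zeta)$, and set

$$x^0=\hat x,\qquad s^0=\hat s+q_{j+1}w.$$

Then $s^0\ge0$. The first step changes only the first $i$ basic coordinates of $x$, each by at most $p_i$.

In both cases the start is admissible, its distance $r$ from $(\hat x,\hat s)$ is at least $2\varepsilon$, and $\|x^1-x^0\|\le\sqrt n\,r/\Psi$. Since $Ax^0=b$, we have $y^1-y^0=-2\tau A(x^1-x^0)$. This implies $\|z^1-z^0\|_M=\|x^1-x^0\|$.

By nonexpansiveness, (2.5) applies to $f(z)=\|z-z^0\|_M$ with $a=\|z^1-z^0\|_M$. Thus

$$\|(x^t,s^t)-(x^0,s^0)\|\le\sqrt2\,\kappa\,t\sqrt n\,r/\Psi.$$

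At an $\varepsilon$-optimal output the left side is at least $r/2$. Hence $t\ge\Psi/(3\kappa\sqrt n)$. ∎

## 5. Proof of Theorem 3.2

In this section $A$ is the Gaussian matrix without rescaling. Condition $G(\Gamma)$ depends on $A$ only through $V$ and $\kappa$.

### 5.1. Lemmas on Gaussian matrices

**Lemma 5.1 (Wendel [15]).** *The kernel of a $k\times n'$ Gaussian matrix contains a probability vector with probability*
$$\mathsf W(n',k):=\Pr[\operatorname{Bin}(n'-1,\tfrac12)\ge k].$$

**Lemma 5.2 (Gordon [8]).** *Let $S$ be a closed subset of the unit sphere of $\mathbb R^n$, and let $g$ be a standard Gaussian vector. For $t\ge0$, with probability at least $1-e^{-t^2/2}$,*
$$\min_{w\in S}\|Aw\|\ge\sqrt m-1-\mathrm E\max_{w\in S}g^\top w-t.$$

**Lemma 5.3.** *With probability at least $1-3\delta/10$,*
$$\|A\|\le C\sqrt{n\ln(1/\delta)},\qquad\|B^{-1}\|_F\le\frac{C\sqrt n}\delta,\qquad Z:=1+\max_j\|H_{\cdot,j}\|\le\frac{C\sqrt{n\ln(n/\delta)}}\delta.$$

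*Proof.* The first bound follows from $\mathrm E\|A\|\le2\sqrt n$ and Gaussian concentration.

For the second, let $g\in\mathbb R^m$ and $g_0\in\mathbb R$ be further independent standard Gaussians. The kernel of $(B,g)$ is a uniformly random line, so $\|B^{-1}g\|$ has the law of $\|g\|/|g_0|$. Hence $\Pr[\|B^{-1}g\|\ge t]\le\sqrt m/t$. Given $B$, the Paley–Zygmund inequality shows that $\|B^{-1}g\|\ge\|B^{-1}\|_F/2$ with probability at least $3/16$. Thus $\Pr[\|B^{-1}\|_F\ge t]\le11\sqrt m/t$.

For the third, condition on $B$. By Gaussian concentration and a union bound, with probability at least $1-\delta/10$ every column of $H$ has norm at most $\|B^{-1}\|_F(1+\sqrt{2\ln(10n/\delta)})$. ∎

### 5.2. Proof of Theorem 3.2

**Roadmap.** Step 1 shows, for all $k$ at once, that $k-h$ cheap variables cannot satisfy $k$ sign constraints, even approximately. Step 2 deduces the growth condition. Step 3 proves the lower bound.

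**Step 1. Excluding cheap directions.** Let $\beta:=(2\ln(2n))^{-1/2}$. For $h\le k\le m$, let $S_k$ be the set of unit vectors $w$ with

$$w_l\ge-\frac1k\ \ (l\le k),\qquad w_N\ge0,\qquad\sum_{k-h<l\le d}w_{m+l}\le\beta.$$

We claim that, with probability at least $1-\delta/10$,

$$\|Aw\|\ge1\quad\text{for all }w\in S:=\bigcup_kS_k.\tag{5.1}$$

We may assume $h\le m$. Extend $g\in\mathbb R^n$ by further independent Gaussians. For $w\in S_k$, the Cauchy–Schwarz inequality gives

$$g^\top w\le\sqrt{Y_k}+\frac1k\sum_{l\le k}|g_l|+\beta\max_{l\le n}|g_l|,\tag{5.2}$$

where

$$Y_k:=\sum_{l\le m}g_l^2-\sum_{l\le k}(g_l)_-^2+\sum_{l\le k-h}(g_{m+l})_+^2.$$

We have $\mathrm EY_h=m-h/2$. The process $Y_k-Y_h$ is a centered random walk whose steps have variance $5/2$. Doob's $L^2$ inequality gives $\mathrm E\max_kY_k\le m-h/2+4\sqrt m$.

The averages in (5.2) form a reversed martingale, so by the same inequality their maximum has mean at most $2$. The last term of (5.2) has mean at most $1$. Consequently

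$$\mathrm E\max_{w\in S}g^\top w\le\sqrt{m-h/2+4\sqrt m}+3\le\sqrt m-\frac h{4\sqrt n}+5.$$

Lemma 5.2 gives (5.1) when $C_0$ is large.

**Step 2. The growth condition.** Assume (5.1) and the bounds of Lemma 5.3. Let $\varrho\ge1$ and $x\ge0$. Put $w=x-\hat x$, $r=\|w\|$ and $D=\operatorname{dist}(w,V)$, and suppose $0<r\le\varrho\|u\|$.

Let $k\in\{0,\dots,m\}$ be the largest index with $kp_k\le r$. Then

$$r\le\varrho\max\{k+1,\sqrt n\}\,p_{k+1}.\tag{5.3}$$

This follows from maximality when $k<m$, and from $\|u\|\le\sqrt n\,u_{\max}$ when $k=m$.

*Case $k\ge h$.* We have $w_l\ge-p_k\ge-r/k$ for $l\le k$, and $w_N\ge0$. If $w/r\in S_k$, then $r\le\|Aw\|\le\|A\|D$. Otherwise the last condition defining $S_k$ fails. Then $k-h<d$, and (5.3) gives

$$\hat s^\top x\ge q_{k-h+1}\,\beta r\ge\frac{p_{k+1}\,\beta r}{\psi_h}\ge\frac{\beta r^2}{\varrho n\psi_h}.$$

*Case $k<h$.* Since $h\ge\sqrt n$, (5.3) gives $r\le\varrho hp_{h+1}\le\varrho h\psi_hq_1$. The identity $w=(B^{-1}Aw,0)+(Hx_N,x_N)$ gives $r\le\|B^{-1}\|\|A\|D+Z\,\hat s^\top x/q_1$. Multiplying by $r$ and rearranging,

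$$r^2\le\|B^{-1}\|^2\|A\|^2D^2+2\varrho hZ\psi_h\,\hat s^\top x.$$

Thus, with probability at least $1-2\delta/5$, for all such $\varrho$ and $x$,

$$r^2\le C\varrho\ln\Big(\frac n\delta\Big)\Big(\frac{n^2}{\delta^2}+\frac{n\psi_h}\delta\Big)\big(D^2+\hat s^\top x\big).$$

This statement involves $A$ only through $V$. The space $V^\perp$ is distributed as the kernel of a $d\times n$ Gaussian matrix, and $\psi_h$ is symmetric in $p$ and $q$. So the dual statement holds with the same probability. Taking $\varrho=5\kappa$ and applying Lemma 4.1 proves the upper bound with probability at least $1-4\delta/5$.

**Step 3. The lower bound.** By Theorem 3.1 it suffices to show that $\Pr[\Psi<\psi_{-h}]\le\delta/5$. By symmetry we may assume $0<\psi_{-h}=p_{j-h}/q_j$. Put $i=\min\{j-h-1,m\}$, so that $p_{i+1}=p_{j-h}$. We need $\operatorname{val}(i,j)\ge0$, which is automatic for $i=0$.

For $i\ge1$, project the first $i$ basic and the first $j$ nonbasic columns onto the orthogonal complement of the other basic columns. The result is an $i\times(i+j)$ Gaussian matrix. Its kernel is $\{(H'\xi,\xi):\xi\in\mathbb R^j\}$, where $H'$ is the leading $i\times j$ block of $H$. If this kernel contains a probability vector, then $\operatorname{val}(i,j)\ge0$.

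Since $(i+j-1)/2\ge i+h/2$, Lemma 5.1 and Hoeffding's inequality bound the failure probability by $e^{-h^2/(2n)}\le\delta/5$. ∎

## 6. Proof of Theorem 3.3

### 6.1. Lemmas for runs from the origin

We show that the first step moves the iterate along a cheap recession direction, and that undoing this move takes a long time. The direction must have entries that are not too small.

**Lemma 6.1.** *Let $E$ be a random subspace of $\mathbb R^{n'}$, where $n'\le n$, with a rotation-invariant law and codimension at most $k$. With probability at least $\mathsf W(n',k)-1/n$, it contains a probability vector whose entries are all at least $1/(2n^3)$.*

*Proof.* We may assume $k<n'$. Passing to a uniformly random subspace of $E$ of the right dimension, we may take $E=\ker G$ with $G$ a $k\times n'$ Gaussian matrix.

Let $G'=G(I+n^{-3}\mathbf 1\mathbf 1^\top)$. This stretches one Gaussian coordinate of each row by the factor $1+n'n^{-3}$. The laws of $G$ and $G'$ are therefore within total variation distance $kn'n^{-3}\le1/n$. If $v'\in\ker G'$ is a probability vector, then $v'+n^{-3}\mathbf 1\in\ker G$. Normalize this vector and apply Lemma 5.1. ∎

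Fix $u$ and put $S:=\|\hat s\|\ge q_d$. Call an index $l$ *large* if $u_l>Sn^{-5}$, and let $r_0$ be the number of large indices.

**Lemma 6.2.** *Let $m/n\to\alpha\in(0,1)$, and let $r\ge0$ be an integer. The following hold with $o(1)$ terms that are uniform in $u$ and $r$.*

1. *If $r<d$ and $r_0\le m-\sqrt n$, then $T(0)\ge q_d/(4n^4q_{d-r})$ on an event of probability at least $\mathsf W(n-r-r_0,m)-o(1)$.*
2. *If $r+r_0\le m-\sqrt n$, then $T(0)\ge q_d/(4n^4p_{m-r})$ on an event of probability at least $\mathsf W(n-r-r_0,d+1)-o(1)$.*

*The two events are disjoint and do not depend on the restart rule.*

*Proof.* The vector $c$ is the projection of $\hat s$ onto a uniformly random $d$-dimensional subspace. Hence

$$c=\beta\hat s+\sqrt{\beta(1-\beta)}\,S\vartheta,$$

where $\beta\sim\operatorname{Beta}(d/2,m/2)$ and $\vartheta$ is uniform on the unit sphere of $\hat s^\perp$. We have $\beta\to1-\alpha$ in probability. With probability $1-o(1)$, some $l\le\sqrt n$ has $\vartheta_l\le-n^{-1/2}$. So with probability $1-o(1)$, the step size $\tau$ is at least a constant depending on $\alpha$, and

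$$x^1_l=\tau(c_l)_-\ge\tau S/n\quad\text{for some }l\le\sqrt n.\tag{6.1}$$

We work on this event. In both parts the indices $l\le\sqrt n$ are not large, so $\varepsilon\le Sn^{-5}$.

*Part 1.* Let $W$ consist of all indices except the large ones and the last $r$ nonbasic ones. Apply Lemma 6.1 to $\ker A_W$. With the stated probability there is a probability vector $v\in V$ that is supported on $W$ and has entries at least $1/(2n^3)$ there.

Put $f(z)=v^\top(x-\hat x)$. Since $x^+\ge x-\tau s$ and $v^\top s=v^\top\hat s$,

$$f(z^+)\ge f(z)-\tau q_{d-r}.$$

By (6.1), $f(z^1)\ge\tau S/(2n^4)-Sn^{-5}$. At an $\varepsilon$-optimal point, $f\le\varepsilon$. Applying (2.5) to $-f$ gives $T(0)\ge S/(4n^4q_{d-r})$ for large $n$.

*Part 2.* Let $W$ consist of all indices except the large ones and the last $r$ basic ones. Put $\tilde y=-(AA^\top)^{-1}A_{W^c}\hat s_{W^c}$. Then $\|\hat y-\tilde y\|\le\|\hat s_W\|\le Sn^{-9/2}$. Consider

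$$E=\{A_W^\top y':\ A_{W^c}^\top y'=0,\ \tilde y^\top y'=0\}.$$

Since $A^\top$ is injective, $E$ has codimension at most $d+1$ in $\mathbb R^W$. Multiplying $A_W$ on the right by an orthogonal matrix rotates $E$, while preserving $AA^\top$, $\tilde y$ and the law of $A$. So Lemma 6.1 applies.

With the stated probability we obtain a probability vector $v=A^\top y'$ that is supported on $W$ and has entries at least $1/(2n^3)$ there. Moreover $\tilde y^\top y'=0$ and $\|y'\|\le1$. Put

$$f(z)=y'^\top(\hat y-y)-\tau v^\top(x-\hat x).$$

By (2.2),

$$f(z^+)=f(z)+\tau v^\top(x^+-\hat x)\ge f(z)-\tau p_{m-r}.$$

In particular $f(z^1)=y'^\top\hat y+\tau v^\top x^1\ge\tau S/(2n^4)-Sn^{-9/2}$. At an $\varepsilon$-optimal point, $f\le2\varepsilon$. We conclude as in part 1.

If both events occurred, $V$ and $V^\perp$ would each contain a nonnegative vector with positive first entry. This contradicts orthogonality. ∎

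### 6.2. Proof of Theorem 3.3

We condition on $u$ when applying Theorem 3.2 and Lemma 6.2. Note that $R^{1-o(1)}/n\le\phi\le R$, that $L_\varepsilon\le\ln(4\kappa nR)$, and that $\kappa=O(1)$ with probability $1-o(1)$.

**Step 1. The worst start.** Extend $Q$ by $Q(t)=1$ for $t>1$. By the Glivenko–Cantelli theorem and the uniform continuity of $Q$,

$$\log_Rp_i=Q(i/m)+o(1),\qquad\log_Rq_j=Q(j/d)+o(1),\tag{6.2}$$

uniformly in $i,j\ge1$. Apply Theorem 3.2 with $\delta=1/n$, so that $h=o(n)$.

If $\alpha\le1/2$, the first maximum defining $\psi_{\pm h}$ has limiting exponent

$$\max_{0\le t\le1/\rho}[Q(t)-Q(\rho t)]=\gamma,$$

and the second is at most $R^{o(1)}$. For $\alpha>1/2$ the roles are exchanged. Hence $\psi_{\pm h}=R^{\gamma+o(1)}$. All other factors in Theorem 3.2 are $R^{o(1)}$, which proves part 1.

**Step 2. The origin.** If $\ln F$ is concave, its inverse $a\mapsto Q(e^a)$ is convex. Then $Q(t)-Q(\rho t)$ is nondecreasing on $(0,1]$, so $\gamma=1-Q(\rho)$. Only the lower bound remains, and it is trivial when $\alpha=1/2$.

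A large index has $U_l>\log_Rq_d-5\ln n/\ln R=1-o(1)$. Hence $r_0=o(n)$. Take

$$r=|d-m|-r_0-\lceil n^{2/3}\rceil,$$

so that $n-r-r_0=2\min\{m,d\}+\lceil n^{2/3}\rceil$. Use part 1 of Lemma 6.2 if $\alpha<1/2$, and part 2 if $\alpha>1/2$. The event has probability $1-o(1)$. By (6.2), the resulting bound is $R^{1-Q(\rho)-o(1)}$. This proves part 2.

**Step 3. Balanced dimensions.** In this step constants may depend on $\delta$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\delta/4$ both $\log_Rp_i$ and $\log_Rq_i$ are within $C/\sqrt n$ of $i/m$ for all $i\le m$. Apply Theorem 3.2 with $\delta/4$. Then $\psi_h\le R^{C/\sqrt n}$ and $L_\varepsilon\le C\sqrt n\,R^{1/\sqrt n}$, so

$$T^{\max}\le Cn^3\ln n\cdot R^{C/\sqrt n}.$$

With probability $1-o(1)$ we have $R\le(n\phi)^2$, and the upper bound follows.

For the lower bound, let $g_0$ be standard normal. Choose $a>0$ with $\Pr[|g_0|\le2a]\le\delta/4$, and put $c_\delta=a/2$. If $R^{c_\delta/\sqrt n}\le n^5$, the bound is trivial.

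Otherwise $5\ln n/\ln R\le a/(2\sqrt n)$. Take $r=\lfloor a\sqrt n\rfloor$. By concentration of binomial counts, with probability $1-o(1)$,

$$\log_Rq_d\ge1-n^{-3/4},\qquad r_0\le a\sqrt n,\qquad\log_R\max\{p_{m-r},q_{d-r}\}\le1-\frac a{\sqrt n}.$$

Either event of Lemma 6.2 then gives $T(0)\ge R^{c_\delta/\sqrt n}/(4n^4)$ for large $n$. By the central limit theorem, each has probability at least $\Pr[g_0\ge2a]-o(1)$. They are disjoint, so one of them occurs with probability at least $1-\delta/4-o(1)$. This proves part 3. ∎

## 7. Why the Two-Level Instances Are Hard

The instances in Section 7.1 of [17] have $n=2m$. For even $m$ they are given by

$$p=q=(\underbrace{\eta,\dots,\eta}_{m/2},\ \underbrace{1,\dots,1}_{m/2}),\qquad\phi=\frac{1+\eta}{2\eta}.\tag{7.1}$$

Whatever the sign of $\operatorname{val}(m/2,m/2)$, Definition 3.1 gives $\Psi=1/\eta$. The geometric sequence of Section 3.2 has the same extreme components and is far easier. The difficulty of (7.1) thus comes from the gap between its two levels.

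The next theorem shows that this difficulty is present from the origin. It confirms the linear growth observed in [17].

**Theorem 7.1.** *Let $m$ be even. For almost every $A\in\mathbb R^{m\times2m}$ there are $c_A,C_A>0$ such that, for every $\eta\in(0,1]$ and every restart rule, the instance (7.1) satisfies*

$$c_A\,\phi\le T(0)\le C_A\,\phi\ln^2(2\phi).$$

The proof shows that at $\eta=0$ no run from the origin converges to the planted solution. It uses exponentially weighted sums of nonnegative quantities, in the spirit of Pringsheim's theorem on power series. Degenerate limits of PDHG without restarts are also studied in [19], which proves that the basis stabilizes.

### 7.1. Proof of Theorem 7.1

The upper bound follows from Theorem 3.1. In this proof constants may depend on $A$.

Let $I$ and $J$ be the basic and the nonbasic indices at level $1$, and let $W$ be the other $m$ indices. For almost every $A$, the matrix $A_W$ is invertible and $A_I$ is injective.

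**Roadmap.** Steps 1 to 4 concern runs from the origin on the instance (2.1) with $\eta=0$. We write $z^\circ$ for its planted solution and $\mathcal Z$ for its set of primal-dual optima. We show that all such runs stay a fixed distance from $z^\circ$. Step 5 returns to $\eta>0$.

**Step 1. Every run converges.** All runs lie in one bounded ball. The map $z\mapsto z-z^+$ is piecewise affine and vanishes exactly on $\mathcal Z$. By Robinson [13], the inverse of such a map is locally upper Lipschitz. Hence $\operatorname{dist}_M(z,\mathcal Z)\le C\|z-z^+\|_M$ on the ball.

By (2.4), there is $\lambda_0>0$ such that each step divides $\operatorname{dist}_M(\cdot,\mathcal Z)$ by at least $1+\lambda_0$. By convexity, an epoch of length $k$ multiplies this distance by at most $\pi_k(\lambda_0)$, where

$$\pi_k(\lambda):=\frac1k\sum_{i=1}^k(1+\lambda)^{-i}\le\frac1{1+\lambda}.$$

Since $M$-balls centered in $\mathcal Z$ are invariant, every run converges to some $z^\infty\in\mathcal Z$. Moreover, the initial point $z$ of each epoch satisfies

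$$\|z-z^\infty\|_M\le2\operatorname{dist}_M(z,\mathcal Z).\tag{7.2}$$

**Step 2. For almost every $A$, no output equals $z^\circ$.** Fix $t$, the restart times before $t$, and the set of coordinates that the projection sets to zero in each step. With these choices frozen, $x^t$ is a real-analytic function of $A$ on the set of full-rank matrices with distinct singular values. This set is open and has full measure. It is connected because $m<n$.

Fix $l\in I$. The set contains matrices whose $l$-th column is zero. For these, $s_l=0$ throughout, so $x^t_l=0$. Hence the analytic function $x_l^t-1$ is not identically zero, and it vanishes only on a null set. There are countably many choices to freeze, which proves the claim. We now fix such an $A$.

**Step 3. No run converges to $z^\circ$.** Suppose one does. An infinite last epoch has the same outputs as a sequence of epochs of length one, so we may assume all epochs are finite.

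By (2.3), the multipliers tend to $\hat s$. After finitely many epochs are discarded, every step therefore has $\nu_I=0$ and $x_J^+=0$. Number the remaining epochs $\ell=0,1,\dots$. Epoch $\ell$ has length $k_\ell$, initial point $z^{\ell,0}$, outputs $z^{\ell,i}$ and multipliers $\nu^{\ell,i}$. Put

$$w^{\ell,i}:=z^{\ell,i}-z^\circ,\qquad e_{\ell,i}:=\|x_W^{\ell,i}\|_1+\|\nu_W^{\ell,i}\|_1.$$

*The coordinates in $W$ control the error.* Let $\ell\ge1$, and let $e'$ and $e''$ be the values of $e$ in the two steps that follow $z^{\ell,0}$. The second step starts from the output of the first, even if $k_\ell=1$. We claim that

$$\|w^{\ell,0}\|_M\le C\big(\|x_W^{\ell,0}\|_1+e'+e''\big).\tag{7.3}$$

Each step satisfies $\tau A_W^\top(y-y^\circ)=x_W^+-x_W-\tau\nu_W$. So the right side of (7.3) bounds $y-y^\circ$ at the inputs of both steps. In the first step,

$$x_I^+-x_I=\tau A_I^\top(y-y^\circ),\qquad x_J=x_J^+=0,\qquad y^+-y=-\tau A(2x^+-x-x^\circ).$$

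Hence it also bounds $A_I(x_I-x_I^\circ)$, which proves (7.3).

*A weighted sum.* For $\lambda>0$, define $\Omega_0=1$, $\Omega_{\ell+1}=\Omega_\ell/\pi_{k_\ell}(\lambda)$, and

$$\omega_{\ell,i}:=\frac{\Omega_{\ell+1}}{k_\ell}\sum_{j=1}^{k_\ell-i+1}(1+\lambda)^{-j},\qquad a_\ell:=\Omega_\ell\|w^{\ell,0}\|_M.$$

Then $\omega_{\ell,1}=\Omega_\ell$, $\omega_{\ell,k_\ell+1}=0$, and $\omega_{\ell,i+1}-\omega_{\ell,i}=\lambda\omega_{\ell,i}-\Omega_{\ell+1}/k_\ell$.

Fix $\ell_0<\ell_1$. Let unlabeled sums run over the steps of the epochs $\ell_0\le\ell<\ell_1$, and put $\bar w=\sum\omega_{\ell,i}w^{\ell,i}$. Summation by parts and the averaging rule give

$$\bar g:=\sum\omega_{\ell,i}M(w^{\ell,i-1}-w^{\ell,i})=M\big(\lambda\bar w+\Omega_{\ell_0}w^{\ell_0,0}-\Omega_{\ell_1}w^{\ell_1,0}\big).\tag{7.4}$$

On the other hand, (2.3) gives

$$\bar g=\tau\Big(\sum\omega_{\ell,i}(\hat s-\nu^{\ell,i})-A^\top\bar w_y,\ A\bar w_x\Big).\tag{7.5}$$

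Any multiplier $\nu$ and any output $x$, possibly from different steps, satisfy $(\hat s-\nu)^\top(x-x^\circ)=-\nu_W^\top x_W\le0$. So (7.5) gives $\bar g^\top\bar w\le0$. Then (7.4) gives

$$\lambda\|\bar w\|_M\le a_{\ell_0}+a_{\ell_1},\qquad\|\bar g\|\le C(a_{\ell_0}+a_{\ell_1}).$$

The vectors $x_W^{\ell,i}$ and $\nu_W^{\ell,i}$ are nonnegative, so no cancellation occurs in their sums. Reading off the $W$-coordinates of $\bar w$ and of (7.5), we obtain

$$\sum\omega_{\ell,i}\,e_{\ell,i}\le C(1+1/\lambda)(a_{\ell_0}+a_{\ell_1}).\tag{7.6}$$

The two steps in (7.3) have weight at least $\Omega_\ell/2$. Each step of epoch $\ell-1$ has weight at least $\Omega_\ell/((1+\lambda)k_{\ell-1})$. Multiplying (7.3) by $\Omega_\ell$ and summing therefore gives

$$\sum_{\ell_0<\ell<\ell_1-1}a_\ell\le C_\lambda(a_{\ell_0}+a_{\ell_1}),\qquad C_\lambda:=C(1+\lambda)^2/\lambda.\tag{7.7}$$

*Increasing $\lambda$.* Call $\lambda$ *good* if the sequence $(a_\ell)$ is bounded. By Step 1 and (7.2), $\lambda_0$ is good.

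If $\lambda$ is good, (7.7) shows that $(a_\ell)$ is summable. Letting $\ell_1\to\infty$ gives $\sum_{\ell>\ell_0}a_\ell\le C_\lambda a_{\ell_0}$ for every $\ell_0$. The tail sums thus decay geometrically, and $a_\ell=O((1+1/C_\lambda)^{-\ell})$.

The function $\lambda\pi_k(\lambda)=(1-(1+\lambda)^{-k})/k$ is increasing. So replacing $\lambda$ by $\lambda'>\lambda$ multiplies $a_\ell$ by at most $(\lambda'/\lambda)^\ell$. Hence $(1+1/C_\lambda)\lambda$ is good as well. Since $C_\lambda$ is continuous in $\lambda$, there are arbitrarily large good values.

For good $\lambda\ge1$, inequality (7.6) with $\ell_0=0$ and $\ell_1\to\infty$ gives $\omega_{\ell,i}e_{\ell,i}\le C\|w^{0,0}\|_M$. But $\omega_{\ell,i}\ge(1+\lambda)^\ell/k_\ell$. Letting $\lambda\to\infty$ through good values shows that $e_{\ell,i}=0$ for all $\ell\ge1$. By (7.3), $z^{2,0}=z^\circ$. The next output is then $z^\circ$, contrary to Step 2.

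**Step 4. The distance is bounded below uniformly.** Suppose that outputs $z^{t_j}$ of a sequence of runs tend to $z^\circ$. Only finitely many points can be outputs within a given number of steps, so $t_j\to\infty$ by Step 2.

Encode restart times as binary sequences, and pass to a subsequence that converges coordinatewise. The limiting run converges to some $z^\infty\ne z^\circ$. Let $\mathcal B$ be the $M$-ball about $z^\infty$ of radius $\frac12\|z^\infty-z^\circ\|_M$.

If the limiting run restarts infinitely often, one of its epochs starts in $\mathcal B$. Otherwise, the outputs and running averages of its last epoch eventually lie in $\mathcal B$. In either case, any run that agrees with it for long enough has all later outputs in $\mathcal B$. This is a contradiction. So there is $c_0>0$ such that $\|z^t-z^\circ\|_M\ge c_0$ for every run and every $t$.

**Step 5. Perturbation.** The data $(b,c)$ and the planted solution for $\eta>0$ are within $C\eta$ of those for $\eta=0$. The two step maps therefore differ by at most $C\eta$ at every point.

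Compare a run for $\eta>0$ with the run for $\eta=0$ that has the same restart times. By nonexpansiveness and induction, their outputs at step $t$ are within $Ct\eta$ of each other. At $t=T(0)\ge1$, Step 4 gives $c_0\le C\,T(0)\,\eta$. Since $\phi\le1/\eta$, the theorem follows. ∎
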